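# Poisons, Antidotes and First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poison modal logic marks states while a formula is evaluated, but remembers only the set of marked states. It is strictly weaker than hybrid logic with the binder, which gives each marked state its own name. We show that a fixed number of poisons closes this gap, provided that they can be applied to the current state and that each has an antidote which erases it. Over all Kripke models, the modal logic with 72 such poisons is exactly as expressive as the sentences of $\mathcal H(\downarrow)$. With the universal modality it is exactly as expressive as first-order logic. More generally, every first-order sentence over relations of arity at most $r$ is equivalent to a weak monadic second-order sentence with $O(r)$ variables, however many variables it has itself. The proof stores an arbitrarily long tuple, up to automorphism, in a bounded number of finite sets.

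## 1 Introduction

In the Poison Game [9], one player marks the nodes she visits and the other must avoid them. On finite graphs the game characterizes the existence of non-empty admissible sets in the sense of argumentation theory [10]. Grossi and Rey [14] turned its moves into a modal logic, poison modal logic ($\mathsf{PML}$), and embedded that logic into memory logic, into the hybrid logic $\mathcal H(\downarrow)$, and into first-order logic ($\mathsf{FOL}$). The last two embeddings spend a new variable on each poisoned state. This looks wasteful, because a poison does not record which state was marked when. It raises the question of how much a logic loses if it can remember a few sets of states but cannot name their members.

**Contribution.** We show that it loses nothing, as long as the sets can be emptied and reused. We consider modal logic with $k$ poisons, each with one operator that poisons the current state and one *antidote* that removes the poison from all states. For $k=72$ this logic is equivalent to the sentences of $\mathcal H(\downarrow)$ (Theorem 4). With the universal modality it is equivalent to $\mathsf{FOL}$ (Corollary 1). So one finite stock of operators does the work of an unbounded supply of variables, over finite and infinite models alike. The same holds beyond graphs: over relations of arity at most $r$, where $r\ge2$, every first-order sentence can be written with $r$ individual variables and $O(r)$ variables for finite sets (Theorem 5). The antidotes are used throughout. We do not settle whether finitely many permanent poisons suffice.

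**Related work.** Our language is a version with several memories of the memory logic with *remember*, *known* and *erase* of Areces, Figueira, Figueira and Mera [2]. Their basic logic, with one memory, is strictly weaker than $\mathcal H(\downarrow)$ [1], and $\mathsf{PML}$ is strictly weaker still [14]. Further logics for the Poison Game are compared in [18]. To our knowledge, no bounded number of set memories was known to recover the binder.

Expressive completeness of a finite set of operators goes back to Kamp's theorem on linear time [15]. For operators with first-order truth tables it requires that boundedly many variables suffice [13], which fails over arbitrary graphs. Poisons escape this obstacle because they change the model.

The closest earlier work on the combinatorial side is that of Egrot and Hirsch [12]. They study a game in which two finite digraphs are painted with reusable colours. They conjecture that some fixed number of colours separates all non-isomorphic pairs, and derive this from an open reconstruction conjecture. Our poison systems are a form of winning strategy for the second player in such a game. The finite binary case of our results implies their conjecture. Expressive completeness asks for more, since finite sets have to control quantification over an infinite model.

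Our group-theoretic argument descends along block systems, as in Luks [16], and simplifies a stabilizer step by step, as in Babai [3]. Writing the colour of a block on its points, and treating linked alternating actions separately, follow Duyan, Halasi and Maróti [11]. The use of elements of prime-power order and their commutators is classical [7].

**Outline.** Section 2 fixes notation and Section 3 introduces the logic. Section 4 proves a colouring theorem for finite permutation groups. Section 5 uses it to turn matchings between finite sets into back-and-forth systems. Section 6 derives expressive completeness, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Modal and Hybrid Logic

A Kripke model $\mathcal M=(W,(R_a),V)$ has finitely many binary relations $R_a$ and a valuation of countably many atoms. An attack graph is the case of one relation. The language $\mathcal H(\downarrow)$ is

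$$\varphi::=p\mid x\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_a\varphi\mid{\downarrow}x.\varphi .$$

A variable $x$ is true only at the state assigned to it, and ${\downarrow}x$ assigns the current state to $x$. A *sentence* has no free variables.

We use two standard facts [4, 6]. Every structure has an $\omega$-saturated elementary extension. Also, let $\Sigma$ be a set of first-order formulas closed under Boolean connectives. If any two pointed structures that agree on $\Sigma$ also agree on the first-order formula $\varphi$, then by compactness $\varphi$ is equivalent to a member of $\Sigma$.

### 2.2 Structures and Permutation Groups

Fix $r\ge2$. An *$r$-structure* is a non-empty set $G$ with a map $\lambda$ from $G^r$ to some set of labels. Isomorphisms are bijections that preserve labels, and subsets carry the induced structure. A relational structure of arity at most $r$ becomes an $r$-structure when each tuple is labelled by its atomic type.

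A *back-and-forth system* between $G$ and $H$ is a non-empty family of isomorphisms between finite substructures. Each member must extend, within the family, to cover any given element of $G$ or of $H$. Members of such a system preserve first-order formulas. If $G$ and $H$ are countable, each member extends to an isomorphism.

The *support* of a permutation is the set of points it moves. A group $\Gamma\le\mathrm{Sym}(X)$ is *$r$-closed* if it contains every permutation that agrees on each $r$-tuple with some element of $\Gamma$. Automorphism groups of $r$-structures are $r$-closed. So is the stabilizer of any subsets in an $r$-closed group. A group on a finite set $Q$ is a *giant* if it contains $\mathrm{Alt}(Q)$.

The following is the only deep result we use. It depends on the classification of finite simple groups.

**Theorem 1** (Seress [17], Dolfi [8]; stated in this form in [11]). *If a finite primitive permutation group is not a giant, its points have a colouring with at most four colours that is preserved only by the identity.*

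## 3 Poison Modal Logic with Antidotes

### 3.1 Syntax & Semantics

The language $\mathsf{PML}^\circ_k$ is given by

$$\varphi::=p\mid\mathfrak p_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_a\varphi\mid\bullet_i\varphi\mid\circ_i\varphi\qquad(1\le i\le k).$$

**Definition 1** (Satisfaction). A *position* $(\mathcal M,\bar X,w)$ consists of a model, finite sets $X_1,\dots,X_k\subseteq W$, and a state. Ordinary atoms, Boolean connectives and diamonds are interpreted as usual. In addition:

- $\mathfrak p_i$ holds iff $w\in X_i$;
- $\bullet_i\varphi$ holds iff $\varphi$ holds after $X_i$ is replaced by $X_i\cup\{w\}$;
- $\circ_i\varphi$ holds iff $\varphi$ holds after $X_i$ is replaced by $\emptyset$.

A formula is true at $(\mathcal M,w)$ if it holds at $(\mathcal M,\bar\emptyset,w)$.

The modality $\blacklozenge$ of $\mathsf{PML}$ is $\Diamond\bullet_1$. The translation of [14] into $\mathcal H(\downarrow)$ extends to our language. One keeps a finite list of variables for each poison. Then $\bullet_i$ binds a new variable and adds it to list $i$, $\circ_i$ empties that list, and $\mathfrak p_i$ becomes the disjunction of its members. In particular, the truth of a formula at a position is a first-order statement about the current state and the finitely many poisoned states.

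### 3.2 Expressivity: Examples

Grossi and Rey ask whether $\mathsf{PML}$ lies in a fixed-variable fragment of $\mathsf{FOL}$. It does not.

**Fact 1.** *For $m\ge1$, the formula $\blacklozenge^m\Box\mathfrak p_1$ is not equivalent to a first-order formula with $m$ variables.*

*Proof.* On a model with the total relation, it says that there are at most $m$ states. With $m$ variables one cannot tell such a model of size $m$ from one of size $m+1$, if all atoms are false. ∎

**Example 1.** Let $\Diamond_U$ be the universal modality. Put $\gamma_0=\top$ and

$$\gamma_{n+1}=\Diamond_U\big(\neg\mathfrak p_1\wedge\circ_2\bullet_2\Box_U(\mathfrak p_1\to\Diamond\mathfrak p_2)\wedge\bullet_1\gamma_n\big).$$

On undirected graphs, $\gamma_n$ says that there is a clique of size $n$.

The example is easy because the vertices of a clique are interchangeable. In a general formula the variables play different roles, and a set does not record them. We shall recover these roles from the model, by poisoning further states.

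### 3.3 Bisimulations and Poison Systems

**Definition 2** ($k$-bisimulation). A relation between positions is a *$k$-bisimulation* if related positions satisfy the following clauses.

- **Atom:** they agree on all $p$ and all $\mathfrak p_i$.
- **Zig and Zag:** every $R_a$-step in one can be matched by an $R_a$-step in the other, so that the resulting positions are related.
- **Poison and Antidote:** applying $\bullet_i$ to both, or $\circ_i$ to both, gives related positions.

We write $\rightleftharpoons$ for the largest $k$-bisimulation.

This is an equivalence relation, and it is preserved when the poisons are renumbered in the same way on both sides. The next definition isolates what it provides.

**Definition 3** (Poison system). A *poison system of width $k$* between $r$-structures $G$ and $H$ is a relation $\bar X\approx\bar Y$ between tuples of finite subsets of $G$ and of $H$, of equal length at most $k$. It relates the empty tuples, and whenever $\bar X\approx\bar Y$:

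- **(S1)** deleting or reordering the same coordinates on both sides gives related tuples;
- **(S2)** if the length is less than $k$, then for every finite $X\subseteq G$ there is a *reply* $Y$ with $\bar XX\approx\bar YY$, and symmetrically for every finite $Y\subseteq H$;
- **(S3)** $|X_i|=|Y_i|$ for all $i$; $X_i\subseteq X_j$ iff $Y_i\subseteq Y_j$; and $\lambda(x_1,\dots,x_r)=\lambda(y_1,\dots,y_r)$ whenever each pair $(\{x_j\},\{y_j\})$ occurs as a coordinate.

If we hold a related pair of length $j$ fixed, the remaining coordinates form a poison system of width $k-j$.

## 4 Breaking Symmetries with Few Sets

A bounded number of sets cannot destroy every symmetry of a finite structure, as a large clique shows. This section proves that they can destroy all but those of a tree.

### 4.1 Tree Groups

**Definition 4** (Tree group). A *tree* on a finite set $X$ is a family of non-empty subsets, called *nodes*, any two of which are nested or disjoint. It includes $X$ and all singletons, and each node carries a tag. The *children* of a node are the maximal nodes properly contained in it. A *tree group* is the group of all permutations of $X$ that map nodes to nodes with the same tag, for some tree.

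Trivial groups are tree groups. Tree groups are closed under direct products on disjoint sets and under $T\mapsto T\wr\mathrm{Sym}(t)$. In both cases one adds a root, using disjoint tags for the factors of a product and equal tags for the copies in a wreath product.

**Fact 2.** *Let $g$ belong to a tree group $T$. Let $Z$ be a $g$-invariant union of nodes whose parents, where they exist, are fixed setwise by $g$. Then the permutation equal to $g$ on $Z$ and to the identity elsewhere belongs to $T$.*

*Proof.* A node is disjoint from $Z$, or lies inside one of the given nodes, or contains the parent of one. In the last case $g$ fixes it setwise, and so does the new permutation. The other two cases are immediate. ∎

### 4.2 Weights

Put

$$c=r+6,\qquad b(n)=\lceil 12\sqrt{cn}\,\rceil,\qquad \kappa=\lceil 2\log_2(2b(1)+1)\rceil .$$

A vector in $\mathbb Z^2$ is *allowed* for a set $Y$ if both its entries have absolute value at most $b(|Y|)$. Since $b$ is subadditive, a vector allowed for $Y$ can be split as a sum of vectors allowed for the parts of any partition of $Y$.

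A *weighting* assigns to each point a vector allowed for a singleton. There are at most $2^\kappa$ such vectors, so a weighting can be represented by $\kappa$ subsets.

We shall record information about a set in its total weight. Later choices can then be made inside the set without disturbing that information.

**Lemma 1.** *Let $Y$ be divided into $t\ge2$ blocks of size $s$, coloured with at most $cs$ colours. Every vector $\sigma$ allowed for $Y$ is a sum of vectors $\sigma_q$ allowed for the blocks, in such a way that blocks of different colours receive different vectors.*

*Proof.* Represent the colours by distinct vectors in $\{0,\dots,\lfloor\sqrt{cs}\rfloor\}^2$, and let $\xi_q$ represent the colour of block $q$. By division with remainder, write

$$\sigma-2\sum_q\xi_q=t\beta+\sum_q\rho_q,\qquad\beta\in\mathbb Z^2,\quad\rho_q\in\{0,1\}^2 .$$

Put $\sigma_q=\beta+2\xi_q+\rho_q$. These vectors sum to $\sigma$, and $\sigma_q$ determines $\xi_q$. In each coordinate they lie in an interval of length $2\sqrt{cs}+1$ that contains their mean $\sigma/t$. So their entries have absolute value at most

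$$\frac{12\sqrt{cts}+1}{t}+2\sqrt{cs}+1\le\Big(\frac{12}{\sqrt2}+2\Big)\sqrt{cs}+\frac32\le12\sqrt{cs}.\qquad∎$$

### 4.3 The Colouring Theorem

Let $\Gamma$ be a permutation group on a finite set $X$. For each orbit $O$ with more than one point, fix a system $Q_O$ of at least two blocks on which $\Gamma$ acts primitively. The blocks may be singletons.

Call $O'$ *linked* to $O$ if $Q_{O'}$ and $Q_O$ are isomorphic as $\Gamma$-sets, and fix such isomorphisms. For $q\in Q_O$, the *row* of $q$ is the union of the blocks corresponding to $q$ in all orbits linked to $O$. The rows are permuted by $\Gamma$, and we write $f_O$ for their common size.

The rows have the following property.

> **(R)** Suppose $Q_O$ is coloured with at most $cf_O$ colours, and an allowed vector is given for each linked orbit. These vectors can be split into allowed vectors for the blocks, so that every element of $\Gamma$ preserving the block vectors preserves the colouring.

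Indeed, if the linked orbits have block sizes $s_1,\dots,s_m$, then $\prod_j cs_j\ge\sum_j cs_j=cf_O$. So we can encode each colour by a tuple of colours, one for each linked orbit, and apply Lemma 1 in each.

Call $O$ *cheap* if $Q_O$ has a colouring with at most $cf_O$ colours that is preserved only by the elements acting trivially on $Q_O$.

**Lemma 2.** *Let $\Gamma\ne1$ be $r$-closed and have no cheap orbit. Choose $Q=Q_O$ of maximum size $t$, and put $f=f_O$. Then $t>cf$. Moreover, we can write $X=(Q\times F)\sqcup E$, with rows $\{q\}\times F$, so that:*

*(a) $\Gamma$ contains $\mathrm{Sym}(Q)$, acting on the first coordinate and fixing $E$ pointwise;*

*(b) there is a group $L\le\mathrm{Sym}(F)$ such that the elements of $\Gamma$ supported on any one row are exactly those that act there by a member of $L$;*

*(c) if $g\in\Gamma$ fixes every row setwise and acts on row $q$ by $g_q$, then $g_qg_{q'}^{-1}\in L$ for all $q,q'$.*

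*Proof.* No orbit $O'$ is cheap, so $|Q_{O'}|>cf_{O'}$, and by Theorem 1 the action on $Q_{O'}$ is a giant. In particular $t>cf\ge r+6$, and every block of every orbit has size less than $t/c$. By Bertrand's postulate there is an odd prime $p$, larger than all block sizes, with $2p<t$.

**[Separating the unlinked orbits]** Let $O'$ be unlinked to $O$, and let $K$ be the kernel of the action on $Q_{O'}$. Since $K$ is normal, it acts on $Q$ trivially or as a giant.

Suppose it acts trivially. Then the giant on $Q$ is a quotient of the giant on $Q_{O'}$. Comparing orders gives $|Q_{O'}|=t$, and the quotient map is then an isomorphism. As $t>6$, this isomorphism is induced by a bijection $Q_{O'}\to Q$. So $O'$ is linked to $O$, a contradiction.

If two normal subgroups act on $Q$ as giants, so does their intersection, because it contains their commutator subgroup and $\mathrm{Alt}(Q)$ is perfect. Hence the subgroup $N$ that fixes all blocks of all unlinked orbits acts on $Q$ as a giant.

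**[Rotating three rows]** Every $p$-cycle on $Q$ lifts to an element of $N$ whose order is a power of $p$. This element fixes pointwise each block that it fixes setwise, since blocks have fewer than $p$ points. So its support is the union of the $p$ rows on the cycle.

Take such lifts $g,h$ of two $p$-cycles that share exactly one point, with row $D$. Let $\theta$ be the product of the transpositions $(x\ \,gx)$ for $x\in D$. It agrees with $g$ on the support of $h$, so $ghg^{-1}h^{-1}=\theta\,(h\theta h^{-1})$. This is a product of 3-cycles on the sets $\{x,gx,hx\}$, for $x\in D$. It has order three, permutes three rows cyclically, and fixes all other points. Call such an element a *rotation*. By conjugation, every 3-cycle on $Q$ lifts to a rotation.

**[Proof of (a)]** Number the rows $1,\dots,t$, and let $F$ be row 1. Let $\tau_3$ be a rotation over $(1\,2\,3)$. For $q>3$, conjugate $\tau_3$ by a rotation over $(3\,q\,q')$, where $q'\notin\{1,2,3,q\}$. This gives a rotation $\tau_q$ over $(1\,2\,q)$ that agrees with $\tau_3$ on $F$.

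For $x\in F$, identify $(1,x)$ with $x$, $(2,x)$ with $\tau_3x$, and $(q,x)$ with $\tau_q^2x$ for $q\ge3$. Then $\tau_q$ acts as $(1\,2\,q)$ on the first coordinate, so these elements generate $\mathrm{Alt}(Q)$. Since $t\ge r+2$, every permutation of $Q$ agrees on any $r$ points with an even one. Now (a) follows by $r$-closure.

**[Proof of (b) and (c)]** Define $L$ using one row. Conjugation by $\mathrm{Sym}(Q)$ gives (b).

For (c), let $q\ne q'$ and $u=g_qg_{q'}^{-1}$. The commutator of $g$ with the transposition $(q\,q')$ acts by $u$ on row $q$, by $u^{-1}$ on row $q'$, and trivially elsewhere. By conjugation, we can move the factor $u^{-1}$ to any row other than $q$. Every $r$-tuple misses one of these rows. So $r$-closure gives $u\in L$. ∎

**Theorem 2.** *Every $r$-closed group on a finite set has $\kappa$ subsets whose common setwise stabilizer is a tree group.*

*Proof.* Call $g\in\Gamma$ *small for $\Gamma$* if its support is no larger than any orbit that the support meets. An element that is small for a subgroup is small for $\Gamma$. We prove the following stronger statement, by induction on $|X|$ and then on $|\Gamma|$.

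> Given an allowed vector for each orbit, there is a weighting $w$ with these orbit sums whose stabilizer $\Gamma_w$ is a tree group generated by elements that are small for $\Gamma$.

Whenever we apply the induction hypothesis, we first split the vectors already chosen among the orbits of the new group. The case $\Gamma=1$ is immediate.

**[Some orbit $O$ is cheap]** Apply (R) to a colouring that witnesses this. The kernel $\Gamma_0$ of the action on $Q_O$ is a proper $r$-closed subgroup. By induction it has a suitable weighting $w$ with the chosen block sums. Every element of $\Gamma_w$ preserves these sums and so lies in $\Gamma_0$. Thus $\Gamma_w=(\Gamma_0)_w$, as required.

**[No orbit is cheap]** Use the notation of Lemma 2, and let $\Gamma_0$ be the kernel of the action on $Q$. Choose $J\subset Q$ with $|J|=f+1$. Put $Y=(J\times F)\cup E$, and let $\Delta$ be the restriction of $\Gamma_0$ to $Y$.

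The group $L$ is $r$-closed, as one sees by extending permutations of a row by the identity. We check that $\Delta$ is $r$-closed too. Suppose $\delta$ agrees on each $r$-tuple of $Y$ with an element of $\Delta$. Fix $j\in J$, and extend $\delta$ to $X$ by letting it act on each row outside $J$ as it does on row $j$. Given an $r$-tuple of $X$, replace each entry $(q,x)$ with $q\notin J$ by $(j,x)$. Choose $g\in\Gamma_0$ that agrees with $\delta$ on the result. By (b) and (c), we can alter $g$ outside $Y$ so that $g_q=g_j$ for all $q\notin J$. Then $g$ agrees with the extension on the given tuple. So the extension lies in $\Gamma_0$, and $\delta\in\Delta$.

Give the members of $J$ distinct colours, and give $Q\setminus J$ one further colour. This uses $f+2\le cf$ colours, so (R) applies. With the resulting block sums, apply the induction hypothesis to $\Delta$ on $Y$, and separately to $L$ on each row outside $J$. Together these give a weighting $w$ of $X$. Every element of $\Gamma_w$ fixes each row in $J$ setwise, so by (a) it restricts to an element of $\Delta_w$.

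Let $\delta\in\Delta_w$ be small for $\Delta$. The orbits of $\Delta$ inside rows have size at most $f$, so the support of $\delta$ cannot meet all $f+1$ rows in $J$. Hence $\delta$ is trivial on one of them. By (c), a lift of $\delta$ to $\Gamma_0$ acts on every row by a member of $L$. By (b), the extension of $\delta$ by the identity therefore lies in $\Gamma$. Such elements generate $\Delta_w$, so

$$\Gamma_w=\Delta_w\times\Theta,$$

where $\Theta$ consists of the elements of $\Gamma_w$ that fix $Y$ pointwise.

By (a)–(c), the pointwise stabilizer of $Y$ in $\Gamma$ is $L\wr\mathrm{Sym}(Q\setminus J)$. Sort the rows outside $J$ into classes according to the $L$-orbit of their weighting. Then $\Theta$ is a direct product of groups $L_{w'}\wr\mathrm{Sym}(n)$, one for each class, where $w'$ is the weighting of one of its $n$ rows. Hence $\Gamma_w$ is a tree group.

It is generated by small elements of $\Delta_w$, small elements of the groups $L_{w'}$, and exchanges of two rows. An exchange has support of size $2f\le t$, and each orbit it meets has at least $t$ points. So all these generators are small for $\Gamma$. ∎

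## 5 From Poison Systems to Isomorphisms

### 5.1 Finite Structures

Let $\approx$ be a poison system between finite structures. Let $\mathfrak A$ and $\mathfrak B$ be any $r$-structures on the same two domains. Say that $\approx$ *certifies $(\mathfrak A,\mathfrak B)$ up to length $m$* if, whenever $\bar X\approx\bar Y$ has length at most $m$, some isomorphism $\mathfrak A\to\mathfrak B$ maps $\bar X$ to $\bar Y$.

The next lemma is what allows sets to be reused indefinitely.

**Lemma 3.** *If $\approx$ has width at least $m+\kappa+3$ and certifies $(\mathfrak A,\mathfrak B)$ up to length $\kappa+2$, then it certifies $(\mathfrak A,\mathfrak B)$ up to length $m$.*

*Proof.* Let $\bar X\approx\bar Y$ have length at most $m$. By Theorem 2, choose $\kappa$ sets $\bar C$ such that $T=\mathrm{Aut}(\mathfrak A,\bar C)$ is a tree group. Take replies with $\bar X\bar C\approx\bar Y\bar D$. By hypothesis $(\mathfrak A,\bar C)\cong(\mathfrak B,\bar D)$, and we identify the two along an isomorphism. It remains to find an element of $T$ that maps $\bar X$ to $\bar Y$.

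Write $\bar Z\sim\bar Z'$ for $\bar X\bar C\bar Z\approx\bar Y\bar D\bar Z'$. The hypothesis gives:

> **(†)** If $\bar Z\sim\bar Z'$ has length at most two, some element of $T$ maps $\bar Z$ to $\bar Z'$.

For a node $N$, let its *$\bar X$-type* be the isomorphism type of the tagged tree below and including $N$, together with the sets $X_i\cap N$. Define its $\bar Y$-type likewise. We show by induction on $|N|$ that if $N$ is a node and $N\sim N'$, then $N'$ is a node whose $\bar Y$-type is the $\bar X$-type of $N$.

By (†), $N'$ is a node with the same tag and the same number of children. If $N$ is a singleton, (S3) finishes the proof.

Otherwise, let $U$ be the union of the children of $N$ that have a given $\bar X$-type, and take a reply with $(N,U)\sim(N',U')$. By (†), $U'$ is a union of equally many children of $N'$. For each of them, say $N_1'$, take a reply with $(N,U,N_1)\sim(N',U',N_1')$. By (†), $N_1$ is a child of $N$, and by (S3) it lies in $U$. By induction, the $\bar Y$-type of $N_1'$ is the given type.

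So $N'$ has at least as many children of each type as $N$ has. The totals agree, which proves the claim. The reply to the root is the root, by cardinality, and the claim for the root gives the required element of $T$. ∎

**Proposition 1.** *If there is a poison system of width $k_0=2\kappa+4r+5$ between finite $r$-structures $G$ and $H$, then $G\cong H$.*

*Proof.* First let $\bar X\approx\bar Y$ have length at most $k_0-2$. Take a reply $U'$ to an atom $U$ of the Boolean algebra generated by $\bar X$. Replying to the singletons of $U'$ shows that $U'$ lies in the corresponding atom for $\bar Y$. By (S3) and symmetry, corresponding atoms have equal size. So some bijection $G\to H$ maps $\bar X$ to $\bar Y$.

We now recover the labels one tuple at a time. Let $\bar S=(P_1,\{a_1\},\dots,P_r,\{a_r\})$ be a tuple of subsets of either structure. Let $D(\bar S)$ consist of $\bar a$ and of all $\bar x$ such that, for some $i$,

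$$x_1=a_1,\ \dots,\ x_{i-1}=a_{i-1}\quad\text{and}\quad x_i\in P_i .$$

Write $G[\bar S]$ or $H[\bar S]$ for the structure in which all labels outside $D(\bar S)$ are replaced by a new blank label.

Order $G$ linearly and $G^r$ lexicographically. For $\bar a\in G^r$, let $\bar S_{\bar a}$ be the tuple with $P_i=\{x:x<a_i\}$. Then $D(\bar S_{\bar a})$ is the initial segment ending at $\bar a$. We prove the following by induction on $\bar a$.

> If $\bar S_{\bar a}\bar Z\approx\bar S'\bar Z'$ and $\bar Z$ has length at most $\kappa+2$, then $(G[\bar S_{\bar a}],\bar Z)\cong(H[\bar S'],\bar Z')$.

It suffices to find a bijection $h$ that maps $\bar S_{\bar a}\bar Z$ to $\bar S'\bar Z'$ and preserves the labels of the tuples before $\bar a$. Such an $h$ maps $D(\bar S_{\bar a})$ onto $D(\bar S')$, and it preserves the label of $\bar a$ by (S3).

For the first tuple, the opening paragraph supplies $h$. Otherwise, let $\bar b$ be the predecessor of $\bar a$, and take replies with

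$$\bar S_{\bar b}\,\bar S_{\bar a}\bar Z\approx\bar S''\bar S'\bar Z'.$$

Holding $(\bar S_{\bar b},\bar S'')$ fixed leaves a system of width $k_0-2r$. By induction it certifies $(G[\bar S_{\bar b}],H[\bar S''])$ up to length $\kappa+2$. Lemma 3 raises this to $m=2r+\kappa+2$, since $m+\kappa+3=k_0-2r$. This supplies $h$.

For the last tuple, $G[\bar S_{\bar a}]=G$. So $H[\bar S']$ has no blank labels either, and $G\cong H$. ∎

Call a tuple $\bar X$ of finite sets *based* if $X_1\neq\emptyset$ and every $X_i\subseteq X_1$. An *isomorphism of based tuples* $\bar X\to\bar Y$ is an isomorphism of the induced substructures $X_1\to Y_1$ that maps each $X_i$ onto $Y_i$.

**Lemma 4.** *In a poison system of width $k$ between arbitrary $r$-structures, related based tuples of length at most $k-k_0$ are isomorphic.*

*Proof.* Hold $\bar X\approx\bar Y$ fixed, and restrict the other coordinates to subsets of $X_1$ and $Y_1$. Add to the labels the information of which entries lie in which $X_i$, or in which $Y_i$. By (S3), this gives a poison system of width at least $k_0$ between finite structures. Apply Proposition 1. ∎

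### 5.2 Codes

A finite substructure may have automorphisms that the whole structure lacks. We next choose finite sets that avoid them.

**Definition 5** (Code). A *code* for a finite set $A\subseteq G$ is a based tuple $\bar X$ of length $\kappa+3$, with $X_2=A$, such that every automorphism of $\bar X$ agrees on $A$ with an automorphism of $G$.

We first deal with automorphisms of small support.

**Lemma 5.** *For every finite $A\subseteq G$ and every $K$, there is a finite $B\supseteq A$ with the following property. Every automorphism of $B$ that preserves $A$ and moves at most $K$ points agrees on $A$ with an automorphism of $G$.*

*Proof.* Let $\pi$ be a permutation of a finite set $Z\subseteq G$, and let $\hat\pi$ be its extension by the identity. Call $\bar x\in G^r$ *bad* if $\lambda(\hat\pi\bar x)\ne\lambda(\bar x)$. Let $\mathcal W(\pi)$ be the family of sets $\{x_1,\dots,x_r\}\setminus Z$ for bad $\bar x$. A *transversal* of a family is a set that meets all its members.

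There is a finite subfamily $\mathcal W_0(\pi)$ whose transversals of size at most $K$ are transversals of $\mathcal W(\pi)$. This is the usual bounded search tree. Starting from $S=\emptyset$, pick a member of $\mathcal W(\pi)$ that $S$ misses, if there is one. If $|S|<K$, branch by adding each of its at most $r$ elements to $S$. Let $\mathcal W_0(\pi)$ consist of the members picked. A transversal of $\mathcal W_0(\pi)$ of size at most $K$ contains the set $S$ at the end of some branch, and that set misses no member of $\mathcal W(\pi)$.

Put $U(\pi)=\bigcup\mathcal W_0(\pi)$. Let $B_0=A$, and obtain $B_{i+1}$ from $B_i$ by adding $U(\pi)$ for every permutation $\pi$ of a subset of $B_i$. Take $B=B_{K+1}$.

Let $g$ be an automorphism of $B$ as in the statement. We build $g$-invariant sets $Z_i\subseteq B_i$, starting from $Z_0=A$. Given $Z_i$ with $i\le K$, put $\pi=g|_{Z_i}$. If $\mathcal W(\pi)$ is empty, then $\hat\pi$ is an automorphism of $G$ and we are done.

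Otherwise, let $\mathcal W_B$ consist of the members of $\mathcal W(\pi)$ contained in $B$. It includes $\mathcal W_0(\pi)$, so it is non-empty. We make three observations.

1. On $B$, the automorphism $g$ commutes with $\hat\pi$. So $g$ preserves bad tuples in $B^r$, and hence preserves $\mathcal W_B$.
2. The support of $g$ is a transversal of $\mathcal W_B$. Otherwise some bad $\bar x\in B^r$ would satisfy $\hat\pi\bar x=g\bar x$, which is impossible.
3. Every inclusion-minimal transversal of $\mathcal W_B$ of size at most $K$ lies in $U(\pi)$. Its intersection with $U(\pi)$ is a transversal of $\mathcal W_0(\pi)$, and hence already of $\mathcal W_B$.

Choose a minimal transversal $S$ of $\mathcal W_B$ inside the support of $g$. It is non-empty and disjoint from $Z_i$. All the sets $g^jS$ are minimal transversals, so

$$Z_{i+1}=Z_i\cup\bigcup_jg^jS\subseteq B_{i+1}.$$

Each step adds a new point moved by $g$. So the construction stops at some $i\le K$. ∎

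**Lemma 6.** *Every non-empty finite $A\subseteq G$ has a code.*

*Proof.* Let $n=|A|$, and take $B$ from Lemma 5 with $K=n2^n$. By Theorem 2, choose $C_1,\dots,C_\kappa\subseteq B$ such that $T=\mathrm{Aut}(B,A,C_1,\dots,C_\kappa)$ is a tree group.

Call a node *heavy* if it meets $A$ and has at least $2^n$ points. The minimal heavy nodes $N_0,N_1,\dots$ are disjoint, so there are at most $n$ of them. Let $C_0$ consist of $2^i$ points from each $N_i$. We claim that $(B,A,C_0,\dots,C_\kappa)$ is a code.

Let $g$ be an automorphism of this tuple, so that $g\in T$. For a heavy node $N$, the number $|N\cap C_0|$ determines which $N_i$ lie in $N$, and at least one does. The node $gN$ is heavy, and has the same size and the same number of points of $C_0$. So it meets $N$, and therefore equals $N$.

Let $Z$ be the union of the maximal nodes among those that meet $A$ and are not heavy. It contains $A$, is $g$-invariant, and has at most $K$ points. The parents of these nodes are heavy. By Fact 2, $g$ agrees on $Z$ with an automorphism of $B$ supported in $Z$. Lemma 5 finishes the proof. ∎

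### 5.3 Back and Forth

Put $k(r)=k_0+2(\kappa+3)=4\kappa+4r+11$. This is $O(r)$. For $r=2$ we have $b(1)=34$ and $\kappa=13$, so $k(2)=71$.

**Theorem 3.** *Let $\approx$ be a poison system of width $k(r)$ between $r$-structures $G$ and $H$, of any cardinality. Then there is a back-and-forth system between $G$ and $H$ that contains the map $x\mapsto y$ whenever $\{x\}\approx\{y\}$.*

*Proof.* Call a finite partial map $e$ *coded* if there are based tuples $\bar X\approx\bar Y$ of length $\kappa+3$, at least one of which is a code, and an isomorphism $h:\bar X\to\bar Y$ with $e\subseteq h|_{X_2}$. Let $I$ consist of the maps $\beta e\alpha$, with $e$ coded, $\alpha\in\mathrm{Aut}(G)$ and $\beta\in\mathrm{Aut}(H)$.

If $\{x\}\approx\{y\}$, then the constant tuples $(\{x\},\dots,\{x\})$ and $(\{y\},\dots,\{y\})$ are related by (S2) and (S3). They are codes, so $x\mapsto y$ is in $I$. In particular, $I$ is non-empty.

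The definition of $I$ is symmetric, and $I$ is closed under composition with automorphisms. So it suffices to extend a coded map $e$ to a given $z\in G$. Let $\bar X,\bar Y,h$ witness that $e$ is coded.

**[$\bar X$ is a code]** For each of the finitely many automorphisms $g$ of $\bar X$, choose $\alpha_g\in\mathrm{Aut}(G)$ that agrees with $g$ on $X_2$. By Lemma 6, take a code $\bar X'$ for the set consisting of $X_1$ and all the points $\alpha_g(z)$. Take replies with $\bar X'\bar X\approx\bar Y'\bar Y$.

Lemma 4 gives an isomorphism $h':\bar X'\bar X\to\bar Y'\bar Y$. Then $g=h'^{-1}h$ is an automorphism of $\bar X$, so $h=h'\alpha_g$ on $X_2$. The restriction of $h'\alpha_g$ to $\mathrm{dom}(e)\cup\{z\}$ extends $e$. It belongs to $I$, because $\alpha_g$ maps this set into $X_2'$.

**[$\bar Y$ is a code]** Take a code $\bar X'$ for $X_1\cup\{z\}$, and obtain $\bar Y'$ and $h'$ as before. The restriction of $hh'^{-1}$ to $Y_1$ is an automorphism of $\bar Y$, so it agrees on $Y_2$ with some $\beta\in\mathrm{Aut}(H)$. Thus $h=\beta h'$ on $X_2$. The restriction of $\beta h'$ to $\mathrm{dom}(e)\cup\{z\}$ extends $e$ and belongs to $I$. ∎

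## 6 Expressive Completeness

### 6.1 Poisons and Hybrid Logic

In this subsection $k=72$. Reachability refers to the reflexive and transitive closure of the union of the relations $R_a$. Let $S(w)$ be the set of states that are reachable from $w$ and from which $w$ is reachable.

We make $S(w)$ a 2-structure. The label of $(x,y)$ records whether $x=y$, which relations $R_a$ hold from $x$ to $y$, and the $\rightleftharpoons$-class of the position $(\mathcal M,\bar\emptyset,x)$.

**Lemma 7.** *If $(\mathcal M,\bar\emptyset,w)\rightleftharpoons(\mathcal M',\bar\emptyset,w')$, then some back-and-forth system between $S(w)$ and $S(w')$ contains $w\mapsto w'$.*

*Proof.* We reserve the last poison for the starting points. Let $\bar X$ and $\bar Y$ be tuples of finite subsets of $S(w)$ and $S(w')$, of the same length $j\le71$. Put $\bar X\approx\bar Y$ if $|X_i|=|Y_i|$ for all $i$ and

$$\big(\mathcal M,(\bar X,\emptyset,\dots,\emptyset,\{w\}),w\big)\rightleftharpoons\big(\mathcal M',(\bar Y,\emptyset,\dots,\emptyset,\{w'\}),w'\big).$$

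The empty tuples are related, by the Poison clause. Condition (S1) follows by applying antidotes and renumbering.

For (S2), let $X\subseteq S(w)$ be finite. Follow a closed walk from $w$ that visits all of $X$, and apply poison $j+1$ to each state of $X$ on its first visit. The matching walk ends at a state with poison 72, which must be $w'$. So it stays inside $S(w')$. By Atom, each state it poisons did not yet carry poison $j+1$. The reply therefore has size $|X|$. The other direction is symmetric.

For (S3), walk from $w$ to any $x\in S(w)$. The matching state carries the same poisons as $x$. This and the symmetric argument give the clause on inclusions. If $(\{x\},\{y\})$ is a coordinate, the matching state is $y$. If $(\{x'\},\{y'\})$ is also a coordinate, Atom gives $x=x'$ iff $y=y'$, and Zig and Zag give $xR_ax'$ iff $yR'_ay'$. Applying all antidotes shows that $x$ and $y$ have the same $\rightleftharpoons$-class.

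So $\approx$ is a poison system of width $71$. Since $\{w\}\approx\{w'\}$, Theorem 3 applies. ∎

**Proposition 2.** *If $(\mathcal M,\bar\emptyset,w)\rightleftharpoons(\mathcal M',\bar\emptyset,w')$, then $(\mathcal M,w)$ and $(\mathcal M',w')$ satisfy the same sentences of $\mathcal H(\downarrow)$.*

*Proof.* Consider states $v,v'$ and assignments $s,s'$ to the same finite set of variables. Say that they *match* if some member $e$ of a back-and-forth system between $S(v)$ and $S(v')$ satisfies $e(v)=v'$ and, for each variable $x$, one of the following holds:

- $e(s(x))=s'(x)$;
- $x$ is *lost*, meaning that $s(x)$ is unreachable from $v$ and $s'(x)$ is unreachable from $v'$.

By Lemma 7, $w$ and $w'$ match under the empty assignments. We show by induction that matching pairs satisfy the same formulas. Ordinary atoms are preserved because the labels record $\rightleftharpoons$-classes. Variables, Boolean connectives and ${\downarrow}$ are immediate. For $\Diamond_a$, it suffices by symmetry to match a step $vR_au$.

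**[$u\in S(v)$]** Extend $e$ to $u$. Its image is an $R'_a$-successor of $v'$, and lost variables stay lost.

**[$u\notin S(v)$]** The labels give $(\mathcal M,\bar\emptyset,v)\rightleftharpoons(\mathcal M',\bar\emptyset,v')$. Poison $v$ and $v'$, and match the step to $u$ by a step to some $u'$. No poisoned state is reachable from $u$, so by Zag and Atom none is reachable from $u'$. Hence $u'\notin S(v')$, and every variable is lost at $(u,u')$. After the antidote we have $(\mathcal M,\bar\emptyset,u)\rightleftharpoons(\mathcal M',\bar\emptyset,u')$. Lemma 7 now shows that $u$ and $u'$ match. ∎

**Theorem 4.** *Over all pointed Kripke models, the formulas of $\mathsf{PML}^\circ_{72}$ and the sentences of $\mathcal H(\downarrow)$ define the same properties. The translations in both directions are computable.*

*Proof.* One direction was given in Section 3.1. For the other, let $\varphi$ be a sentence of $\mathcal H(\downarrow)$. Suppose two pointed models agree on $\mathsf{PML}^\circ_{72}$. Both languages translate into $\mathsf{FOL}$, so we may replace the models by $\omega$-saturated elementary extensions.

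Between these, agreement of positions on all formulas is a $72$-bisimulation. Atom, Poison and Antidote are immediate. For Zig, let $u$ be an $R_a$-successor of the current state. For each finite set $\Phi$ of formulas true at $u$, the formula $\Diamond_a\bigwedge\Phi$ holds at the other position. Formulas at a position are first-order conditions with finitely many fixed parameters, so saturation gives one successor that satisfies them all. Zag is symmetric.

By Proposition 2, the two pointed models agree on $\varphi$. By compactness, $\varphi$ is equivalent to a formula of $\mathsf{PML}^\circ_{72}$. Such a formula can be found by search, because first-order equivalence is recursively enumerable. ∎

### 6.2 Poisons and First-Order Logic

**Corollary 1.** *With the universal modality, $\mathsf{PML}^\circ_{72}$ has the same expressive power as first-order logic with equality and one free variable, over all Kripke models.*

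*Proof.* Apply Theorem 4 to the models in which one relation is $W\times W$. On these, $\mathcal H(\downarrow)$ expresses all of $\mathsf{FOL}$ [5]. Explicitly, translate $\exists y\,\alpha$ by $\Diamond_U{\downarrow}y.\alpha$, $R_ayz$ by $\Diamond_U(y\wedge\Diamond_az)$, $Py$ by $\Diamond_U(y\wedge p)$, and $y=z$ by $\Diamond_U(y\wedge z)$. Bind the free variable at the start. ∎

**Remark 1** (Argumentation and bisimulation). With the universal modality, $S(w)$ is the whole model. By Lemma 7, two arguments in finite or countable attack graphs are then $72$-bisimilar exactly when an isomorphism maps one to the other. So they have the same status under every isomorphism-invariant argumentation semantics, credulous or skeptical.

**Theorem 5.** *Let $r\ge2$. Every first-order sentence over a relational signature of arity at most $r$ is equivalent, over all structures, to a monadic second-order sentence with $r$ individual variables and $k(r)+1$ set variables. The equivalence holds both when sets range over finite subsets and when they range over all subsets.*

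*Proof.* Put $k=k(r)$. Extend $r$-variable first-order logic with unary predicates $P_1,\dots,P_k$, initially empty, and with two kinds of operator. The operator $\bullet_i^x$ adds the value of $x$ to $P_i$, and $\circ_i$ empties $P_i$. As before, each formula of this logic has a first-order translation once the finitely many poisoned elements are named.

Suppose $G$ and $H$ agree on its sentences. We may assume that both are $\omega$-saturated. Put $\bar X\approx\bar Y$ if corresponding sets have equal size and the same sentences hold when the predicates are interpreted by $\bar X$ and by $\bar Y$, with the remaining ones empty.

Condition (S1) follows by using $\circ_i$ and renaming predicates. The inclusions and atomic formulas in (S3) are expressible by sentences.

For (S2), add the elements of the new set one at a time. Suppose that a new element is added to $P_i$ in $G$. For each finite set $\Phi$ of sentences that hold afterwards, the sentence

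$$\exists x\,\big(\neg P_ix\wedge\bullet_i^x\textstyle\bigwedge\Phi\big)$$

held beforehand in $G$, and hence holds in $H$. Saturation gives a single new element of $H$ that works for all $\Phi$. The other direction is symmetric.

Thus $\approx$ is a poison system, and by Theorem 3 the structures are elementarily equivalent. By compactness, every first-order sentence is equivalent to a sentence of this logic.

Finally, represent the $k$ predicates by $k$ set variables, keeping one further variable spare. If $X$ represents $P_i$ and $X'$ is spare, translate $\bullet_i^x\psi$ by

$$\exists X'\big(\forall y\,(X'y\leftrightarrow Xy\vee y=x)\wedge\psi'\big).$$

Here $y$ is an individual variable other than $x$, and $\psi'$ translates $\psi$ with $X'$ representing $P_i$ and $X$ spare. Antidotes and the initial empty sets are handled in the same way. Each quantified set is uniquely determined and finite, so the two semantics agree. ∎

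## 7 Discussion & Conclusions

### 7.1 Discussion

Theorem 4 concerns an extension of $\mathsf{PML}$, and the restrictions matter. The original logic, with one permanent poison that can be applied only after a step, is strictly weaker than $\mathcal H(\downarrow)$ [14]. Our proof reuses poisons in two places: when it passes from one code to the next, and when it compares two finite structures.

The translation into $\mathsf{PML}^\circ_{72}$ comes from compactness, and we give no useful bound on its size. We have not tried to minimize the number 72.

Since every finite digraph is described up to isomorphism by a first-order sentence, Theorem 5 describes it with two individual variables and 72 set variables. By [12, Proposition 3.3], this gives the conjecture of Egrot and Hirsch mentioned in the introduction.

### 7.2 Conclusions

We have shown that the binder, and with the universal modality all of first-order quantification, can be replaced by a fixed number of poisons with antidotes. The reason is that a structure supplies enough landmarks to tell the members of a finite set apart, except where an automorphism makes the distinction unnecessary.

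Several questions remain. What is the least number of poisons that suffices, and could it be two? Do finitely many permanent poisons suffice? Is there a translation of elementary size? Does the corresponding fixpoint logic, whose one-poison version is proposed in [14], contain least fixpoint logic with relation variables of all arities?

## References

1. C. Areces, D. Figueira, S. Figueira, S. Mera. Expressive power and decidability for memory logics. *WoLLIC*, 2008.
2. C. Areces, D. Figueira, S. Figueira, S. Mera. The expressive power of memory logics. *Review of Symbolic Logic* 4, 2011.
3. L. Babai. Asymmetric coloring of locally finite graphs and profinite permutation groups: Tucker's conjecture confirmed. arXiv:2110.08492.
4. P. Blackburn, M. de Rijke, Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
5. P. Blackburn, J. Seligman. Hybrid languages. *Journal of Logic, Language and Information* 4, 1995.
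6. C. C. Chang, H. J. Keisler. *Model Theory*. North-Holland, 1973.
7. J. D. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
8. S. Dolfi. Orbits of permutation groups on the power set. *Archiv der Mathematik* 75, 2000.
9. P. Duchet, H. Meyniel. Kernels in directed graphs: a poison game. *Discrete Mathematics* 115, 1993.
10. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.
11. H. Duyan, Z. Halasi, A. Maróti. A proof of Pyber's base size conjecture. arXiv:1611.09487.
12. R. Egrot, R. Hirsch. Seurat games on Stockmeyer graphs. arXiv:2008.01327.
13. D. Gabbay. Expressive functional completeness in tense logic. In *Aspects of Philosophical Logic*, Reidel, 1981.
14. D. Grossi, S. Rey. Credulous acceptability, poison games and modal logic. arXiv:1901.09180.
15. H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.
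16. E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences* 25, 1982.
17. Á. Seress. Primitive groups with no regular orbits on the set of subsets. *Bulletin of the London Mathematical Society* 29, 1997.
18. F. Zaffora Blando, K. Mierzewski, C. Areces. The modal logics of the poison game. In *Knowledge, Proof and Dynamics*, Springer, 2020.
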